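# THE CRITICAL DECAY RATE FOR ASYMPTOTIC NORMALITY OF KERNEL DENSITY ESTIMATORS OF LINEAR PROCESSES WITH MIXING INNOVATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu (2001) proved asymptotic normality of kernel estimators of the density of $d$ consecutive observations from a stable function of an α-mixing sequence. We determine how far his decay conditions can be relaxed for the linear filter $X_t=\sum a_rZ_{t-r}$. Let the density be Lipschitz and the joint densities bounded. Let the innovations be centred, with $p>1$ moments and $\alpha(k)=o(k^{-\theta})$, $\theta\ge2$, and let $a_r=O(r^{-\beta})$. The critical exponent is
$$\beta^*=\frac1d+\max\Big\{\frac12,\ \frac{\theta+p}{p(\theta+1)}\Big\}.$$
Above $\beta^*$, the estimator with a Lipschitz kernel of finite first moment has its i.i.d. limit law when $h_n\to0$ and $nh_n^d\to\infty$. For $d\ge2$ we also require a smoother kernel and $nh_n^{d+2}=O(1)$. Below $\beta^*$, for every $h_n\to0$ with $nh_n^d/\log^2n\to\infty$, we construct a process with a $C^\infty$ density whose normalized estimator is tight at no point, under any centring. For $d=1$ and i.i.d. innovations with finite variance and integrable characteristic function, the exact boundary is $a_r=O(r^{-3/2}\log r)$.

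*Key words and phrases:* Asymptotic normality, α-mixing, counterexample, critical exponent, kernel density estimator, linear process.

## 1. Introduction

Kernel density estimators often have the same limit law for dependent data as for independent data. For α-mixing sequences this was shown by Robinson (1983), Bosq *et al.* (1999) and Dedecker and Merlevède (2002). For linear processes with independent innovations it was shown by Chanda (1983), Hallin and Tran (1996) and Wu and Mielniczuk (2002). Lu (2001) joined the two settings by working with stable functions of a mixing sequence, and Lu and Linton (2007) carried this approach over to regression. The main example is
$$X_t=\sum_{r=0}^\infty a_rZ_{t-r},\tag{1.1}$$
where $\{Z_t\}$ is strictly stationary and centred, with α-mixing coefficients $\alpha(k)$. ARMA models with ARCH errors are of this form. We ask how fast the $a_r$ must decay.

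DEFINITION 1. When (1.1) converges in $L_1$, its stable coefficients are
$$\delta(m)=E\Big|\sum_{r\ge m}a_rZ_{-r}\Big|,\qquad v(m)=E\Big|\sum_{r\ge m}a_rZ_{-r}\Big|^2\ \ge\ \delta(m)^2 .$$

Consider a univariate density and $a_r=O(r^{-\beta})$. Theorem 5 of Lu (2001) requires $v(m)=O(m^{-b})$ with $b>15/2$. His Corollary 2, for independent innovations, requires $\beta>17/4$. Both need $nh_n^2\to0$. For independent innovations, $\beta>7/2$ suffices by Coulon-Prieur and Doukhan (2000), Bardet *et al.* (2008, Proposition 4.2) and El Machkouri (2014).

Smaller exponents are known when independence is combined with additional smoothness. Wu and Mielniczuk (2002) need only $\sum|a_r|<\infty$ if the innovation density is Lipschitz, and Schick and Wefelmeyer (2006) treat innovation densities of bounded variation. Wang and Woodroofe (2014) obtain $\beta>3/2$ for a restricted range of bandwidths, assuming that all truncations of (1.1) have uniformly Lipschitz densities. These arguments use the independence of the recent and the remote parts of (1.1), which is lost when the innovations are only mixing.

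We find the critical exponent for mixing innovations in every dimension, assuming smoothness only of the density being estimated. Under Lu's mixing condition, with finite variance and $d=1$, it equals $5/3$. In terms of $v$, the critical value of $b$ is $2/d$. The positive result rests on a factorization (Lemma 4) that takes the place of independence. The negative result comes from a slowly moving remote part of the filter, which hides an oscillation from the marginal density but not from the estimator. Nonlinear filters are not treated.

Section 2 states the general limit theorem. Section 3 gives the critical exponents. The counterexamples are constructed in Section 4, and the limit theorems are proved in Section 5.

## 2. General result

Let $Y_t=(X_{t-d+1},\dots,X_t)'$ have density $f$. Write $h=h_n$ and
$$f_n(y)=(nh^d)^{-1}\sum_{t=1}^nK((y-Y_t)/h).$$
Starting the sum at $t=d$, as Lu does, changes none of the results. The letters $c,C$ denote positive constants, and $\hat F(\xi)=\int e^{-i\xi'x}F(x)dx$. Fix a real even Schwartz function $\chi$ with $\hat\chi=1$ near $0$ and $\hat\chi=0$ outside the unit ball. Put $\chi_\lambda(x)=\lambda^d\chi(\lambda x)$.

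ASSUMPTION 1. $k^2\alpha(k)\to0$.

ASSUMPTION 2. $\delta(m)=O(m^{-s})$ for some $s>1/d$.

ASSUMPTION 3. (i) $K$ is a Lipschitz probability density with $\int|u|K(u)du<\infty$.
(ii) $\hat K$ is integrable, and $\|K-K*\chi_\lambda\|_1\le C\lambda^{-d/2}$ for $\lambda>0$.

ASSUMPTION 4. (i) $f$ is Lipschitz.
(ii) The vectors $(Y_0,Y_j)$, $j\ge1$, with repeated coordinates deleted, have uniformly bounded densities.

ASSUMPTION 5. (i) $h\to0$ and $nh^d\to\infty$.
(ii) $nh^{d+2}=O(1)$.

*Remark 1.* Assumption 1 is equivalent to Lu's Assumption 1, because $\alpha$ is monotone, and Assumption 4 is his Assumption 4. Assumption 3(i) is part of the hypotheses of his Theorem 2. For $d=1$ it implies 3(ii), by Lemma 2. For $d\ge2$, 3(ii) is an additional restriction. It holds if $K$ has integrable derivatives up to order $d+1$, as the Gaussian kernel does.

THEOREM 1. *Let Assumptions 1–4 and 5(i) hold. Suppose that Assumption 5(ii) holds or that $s>1$; the latter is automatic when $d=1$. Then, for distinct $y_1,\dots,y_k\in R^d$,*
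$$(nh^d)^{1/2}\big(f_n(y_l)-Ef_n(y_l)\big)_{l\le k}\ \xrightarrow{\mathcal L}\ N\Big(0,\ \mathrm{diag}\Big(f(y_l)\int K^2\Big)\Big).\tag{2.1}$$
*If $nh^{d+2}\to0$, then $Ef_n$ may be replaced by $f$.*

## 3. Critical exponents and related references

### 3.1 *Case I: mixing innovations*

For $\theta\ge2$ and $p>1$ consider the conditions
$$EZ_0=0,\qquad E|Z_0|^p<\infty,\qquad\alpha(k)=o(k^{-\theta}),\qquad a_r=O(r^{-\beta}).\tag{3.1}$$
Set
$$\kappa=\max\Big\{\frac12,\frac{\theta+p}{p(\theta+1)}\Big\},\qquad\beta^*=\frac1d+\kappa .$$
The number $\kappa$ is the exponent in the Marcinkiewicz–Zygmund laws of Rio (1995).

COROLLARY 1. *If (3.1) holds with $\beta>\kappa$, then (1.1) converges in $L_1$ and $\delta(m)=O(m^{-s})$ for every $s<\beta-\kappa$. Hence, if $\beta>\beta^*$, (2.1) holds under Assumptions 3–5. Assumption 5(ii) is not needed when $d=1$.*

PROOF. Take $q\ge p$ with $q>2\theta/(\theta-1)$, so that $\sum\alpha(k)^{1-2/q}<\infty$. Let $|c_r|\le1$ and let $I$ contain at most $m$ integers. Truncating $Z_t$ at level $B$, recentring and using Lemma 1(a) gives
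$$E\Big|\sum_{r\in I}c_rZ_{-r}\Big|\le C\big(m^{1/2}B^{1-p/q}+mB^{1-p}\big).$$
If $p>2\theta/(\theta-1)$, take $q=p$ and let $B\to\infty$. Otherwise take $B^{p(1-1/q)}=m^{1/2}$ and $q$ close to $2\theta/(\theta-1)$. In both cases the bound is $O(m^{\kappa'})$ for any prescribed $\kappa'>\kappa$. Now sum over dyadic ranges of $r$ and apply Theorem 1. ∎

THEOREM 2. *Let $d\ge1$, $\theta\ge2$, $p>1$ and $\beta<\beta^*$. Let $K$ satisfy Assumption 3(i), and let $h\to0$ and $nh^d/\log^2n\to\infty$. Then there is a process (1.1) satisfying (3.1) and Assumption 4, with all derivatives of $f$ bounded, and a sequence $n_k\to\infty$ along which*
$$\sup_{x\in R}P\big((nh^d)^{1/2}|f_n(y)-x|\le M\big)\to0\quad\text{for every }y\in R^d\text{ and }M>0.\tag{3.2}$$
*If $p\ge2$, the series (1.1) converges in $L_2$. If $\kappa=1/2$, the innovations are i.i.d., with all moments finite and an integrable characteristic function.*

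*Remark 2.* (a) For $p=2$ we have $\beta^*=1/d+1/2+1/(2\theta+2)$. So with finite variance alone, every polynomial mixing rate gives a strictly larger exponent than independence does.

(b) The i.i.d. examples have $v(m)=O(m^{1-2\beta})$. Hence $1/d$ in Assumption 2 cannot be lowered.

(c) If $d\ge3$ and $\kappa=1/2$, then $\beta^*<1$, and Corollary 1 covers some nonsummable filters.

(d) The process in Theorem 2 depends on $K$ and $\{h_n\}$, and its coefficients are not monotone. We decide the case $\beta=\beta^*$ only in the setting of the next subsection.

### 3.2 *Case II: the innovations of Hallin and Tran (1996)*

This is the setting of Lu's Corollary 2. Here the boundary can be located exactly.

THEOREM 3. *Let $d=1$ and let $K$ satisfy Assumption 3(i). Consider processes (1.1) with a Lipschitz density $f$ and with i.i.d. centred innovations having finite variance and an integrable characteristic function.*

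*(a) If $v(m)=O(m^{-2}\log^2m)$, in particular if $a_r=O(r^{-3/2}\log r)$, then (2.1) holds whenever $h\to0$ and $nh\to\infty$.*

*(b) Let $w(r)\to\infty$, $h\to0$ and $nh/\log^2n\to\infty$. Then some such process has $a_r=O(w(r)r^{-3/2}\log r)$ and $f\in C^\infty$, and satisfies (3.2) along a subsequence.*

*Remark 3.* For slowly increasing $w$, the coefficients in (b) are summable, and the innovation density is bounded and uniformly continuous. Thus the Lipschitz condition of Wu and Mielniczuk (2002) on the innovation density cannot be replaced by the condition of Hallin and Tran, even when $f$ is smooth.

## 4. Construction of the counterexamples

We prove Theorems 2 and 3(b) together. For Theorem 3(b) read $\kappa=1/2$. We may assume $\beta>\kappa$ and $w(r)\le\log r$. Superposing independent components on widely separated scales is a familiar device for mixing counterexamples; see Herrndorf (1983). The notation of this section is local to it.

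We build one scalar process and then interlace $d$ independent copies, so that the $i$-th copy occupies the times congruent to $i$ modulo $d$. The result is a stationary linear process in the interlaced innovations, with coefficient $a_r$ at lag $dr$. The coordinates of $Y_t$ are then independent. By Lemma 1(b), interlacing preserves (3.1).

### 4.1 *The stages*

Fix an even, strictly positive Schwartz density $g_0$ with $\hat g_0$ supported in $[-1,1]$. One is obtained by convolving the square of a suitable band-limited function with a Gaussian. Fix $\lambda_0>0$ with $\hat K(\lambda_0,\dots,\lambda_0)\ne0$.

The stage-$k$ process has finitely many nonzero coefficients, all rational and in $(0,1]$. Its innovations are
$$Z^{[k]}_t=\varepsilon_t+\sum_{l\le k}W^{(l)}_t,\qquad W_t^{(l)}=A_l\sum_{i=0}^{\nu_l-1}\pi^{(l)}_{t-i}.$$
All the $\varepsilon_t$ and $\pi_t^{(l)}$ are independent. The variable $\pi^{(l)}_t$ equals $\pm1$ with probability $\rho_l/2$ each, and is $0$ otherwise. The $\varepsilon_t$ have density $g_k=g_0(1+\sum_{l\le k}\eta_lP_l)$, where $|P_l|\le1$ and $\sum\eta_l\le1/2$. If $\kappa=1/2$, the terms $W^{(l)}$ are omitted. Stage 0 has only the coefficient $a_0=1$, and $n_0=1$.

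Suppose stage $k-1$ is given. Let $\mathcal R$ be the set of lags of its nonzero coefficients, $\mathcal A$ the set of their values, $a_*=\min\mathcal A$, and $D$ their common denominator. Put $\eta_k=2^{-k-1}/n_{k-1}$.

We shall choose constants $\Lambda$ and $L$, and then $n=n_k>n_{k-1}$, in this order. Constants $c,C$ may depend on $k$, $\Lambda$ and the earlier stages, but not on $L$ or $n$. All statements are for $n$ sufficiently large. Let $\omega$ be the multiple of $2\pi D$ nearest to $\lambda_0/h$, and set
$$\ell=\log(1/h),\qquad m=m_k=\lceil Lh^{-d}\ell^{1/2}\rceil,\qquad P_k(x)=|\mathcal A|^{-1}\sum_{a\in\mathcal A}\cos(a\omega x).$$
Then $m=o(n)$, and $g_k$ is a density because $a_*\omega>1$. We take $n$ so large that $m_k\ge\exp(n_{k-1})$.

If $\kappa=1/2$, put $\Gamma=1$. Otherwise put
$$\rho_k=\ell^2/m,\quad\nu_k=\lfloor(\eta_k/\rho_k)^{1/(\theta+1)}\rfloor,\quad A_k=\lfloor\nu_k^{\theta/p}\rfloor,\quad\Gamma=\rho_k^{1/2}A_k\nu_k,$$
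so that
$$\rho_k\nu_k\le\eta_k\nu_k^{-\theta},\qquad\rho_k\nu_kA_k^p\le\eta_k.\tag{4.1}$$
In both cases $\Gamma=m^{\kappa-1/2+o(1)}$ and $\Gamma\ge1$. The new coefficients form a tent,
$$a_r=b\,(1-|r-2m|/m),\qquad m<r<3m,$$
where $b$ is rational and $\Lambda h^2\ell\le\Gamma^2mb^2\le2\Lambda h^2\ell$.

Thus $b=m^{-\beta^*+o(1)}$. When $d=1$ and $\kappa=1/2$, we have $b\le CLm^{-3/2}\log m$. So for large $n$ the new coefficients are at most $r^{-\beta}$ in the case of Theorem 2, and at most $w(r)r^{-3/2}\log r$ in the case of Theorem 3(b).

Write the stage-$k$ process as $N_t+N'_t+S_t$, where
$$N_t=\sum_{r\in\mathcal R}a_r\big(Z^{[k]}_{t-r}-W^{(k)}_{t-r}\big),\quad N_t'=\sum_{r\in\mathcal R}a_rW^{(k)}_{t-r},\quad S_t=\sum_{m<r<3m}a_rZ^{[k]}_{t-r}.$$
The definitions and (4.1) give
$$P(N'_t\ne0)\le h^c,\qquad ES_t^2\le C\Gamma^2mb^2\le Ch^2\ell.\tag{4.2}$$

*The recent part oscillates.* We claim that $N_t$ has density
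$$F_0(x)+F_1(x)\cos\omega x,\tag{4.3}$$
where $F_0$ and $F_1$ are bounded, Lipschitz and independent of $L$ and $n$, and $F_1>0$.

The function $\hat g_k$ is the sum of the compactly supported $\hat g_{k-1}$ and of multiples of $\hat g_0$ centred at $\pm a\omega$, $a\in\mathcal A$. Consider $\prod_{r\in\mathcal R}\hat g_k(a_ru)$. The factor $r=0$ confines $u$ to a bounded neighbourhood of $0$ or of some $\pm a\omega$.

- Near $0$ the product equals $\prod\hat g_{k-1}(a_ru)$.
- Near $\pm a\omega$ with $a<1$, the factor with $a_r=a_*$ vanishes.
- Near $\pm\omega$ the product equals $(\eta_k/(2|\mathcal A|))^{|\mathcal R|}\prod\hat g_0(a_r(u\mp\omega))$.

Fourier inversion gives (4.3) for $\sum_{\mathcal R}a_r\varepsilon_{t-r}$. The rest of $N_t$ is independent of this sum and takes values in $D^{-1}\mathbb Z$, which consists of periods of $\cos\omega x$. Convolution with its law therefore preserves the form (4.3).

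*The remote part smooths, but moves slowly.* Let $(c_r)$ be finitely supported with $|c_r|\le2\omega b$, and put $c_r^{(l)}=A_l\sum_{i=0}^{\nu_l-1}c_{r-i}$. Then
$$E\exp\Big(i\sum c_rZ^{[k]}_{-r}\Big)=\prod_r\hat g_k(c_r)\prod_{l\le k}\prod_r\{1-\rho_l(1-\cos c_r^{(l)})\}.$$
All the arguments tend to zero uniformly, since $\omega b\to0$ and $(\omega bA_k\nu_k)^2\le C/\ell$. Also $g_0/2\le g_k\le3g_0/2$. Hence the product is at least $\exp(-C\Gamma^2\sum c_r^2)$.

If $c_r\ge x>0$ on $[3m/2,5m/2]$, the product is at most $\exp(-c_0\Gamma^2mx^2)$, with $c_0$ depending only on $g_0$. To see this, keep only the indices $2m\le r\le5m/2$, and only the factors $\hat g_k(c_r)$ if $\kappa=1/2$, or those with $l=k$ if $\kappa>1/2$.

Take $\Lambda=32(k+1)/(c_0a_*^2\lambda_0^2)$. We have $a_r\ge b/2$ on $[3m/2,5m/2]$, and the tent satisfies $\sum_r(a_r-a_{r-j})^2\le2j^2b^2/m$. Therefore, for every $j$,
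$$|Ee^{iuS_0}|\le h^{k+1}\le|u|^{-k}\qquad(a_*\omega/2\le|u|\le2\omega),\tag{4.4}$$
$$|Ee^{i\omega(S_0+S_j)}|\le h,\qquad Ee^{i\omega(S_j-S_0)}\ge\exp(-Cj^2\ell/m^2).\tag{4.5}$$

### 4.2 *The estimator at stage $k$*

Interlace $d$ copies, and use bold letters for vectors of $d$ consecutive values. Fix $|y|\le k$ and put $K_t=K((y-Y_t)/h)$. The sequence $(K_t,\mathbf S_t,\mathbf N'_t)$ is $5dm$-dependent. We show that, for a suitable $L$,
$$\mathrm{Var}\sum_{t\le n}K_t\ge k^4nh^d.\tag{4.6}$$

Let $M_0$ be an integer exceeding $\max\mathcal R+\sum_{l<k}\nu_l$. Let $\mathcal G_t$ be generated by all the $\pi^{(k)}$ and by the other driving variables up to time $t-dM_0$. Then $\mathbf N_t$ is independent of $\mathcal G_t$, while $\mathbf S_t$ and $\mathbf N_t'$ are $\mathcal G_t$-measurable. The variables $K_t-E(K_t|\mathcal G_t)$ are uncorrelated at lags of at least $dM_0$, so their sum has variance at most $Cnh^d$.

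Define
$$H(z)=\int K(u)\prod_{i=1}^d\{F_0(y_i)+F_1(y_i)\cos\omega(y_i-hu_i-z_i)\}\,du .$$
By (4.3),
$$|E(K_t|\mathcal G_t)-h^dH(\mathbf S_t)|\le Ch^d\big(h+|\mathbf S_t|+1\{\mathbf N'_t\ne0\}\big).$$
These differences are functions of $(\mathbf S_t,\mathbf N_t')$. By (4.2), their sum has variance at most $Cnmh^{2d+c}=o(nh^d)$.

Expand $H(z)=\sum_eH_e\exp(i\omega e'z)$ over $e\in\{-1,0,1\}^d$. The coefficients are bounded. For $e=\mathbf 1=(1,\dots,1)'$,
$$|H_{\mathbf 1}|=2^{-d}|\hat K(\omega h\mathbf 1)|\prod_iF_1(y_i)\ge c.$$
Let $T_e=\sum_{t\le n}\exp(i\omega e'\mathbf S_t)$. The expectation of $\exp\{i\omega(e'\mathbf S_u-\mathbf 1'\mathbf S_t)\}$ factorizes over the $d$ copies. If $e\ne\mathbf 1$, one factor is at most $h$ in modulus, by (4.4) and (4.5). If $e=\mathbf 1$, all factors are positive, and they exceed $c$ when $|u-t|\le m\ell^{-1/2}$. Also $|E\exp(i\omega\mathbf 1'\mathbf S_t)|\le h$. Hence
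$$|\mathrm{Cov}(T_e,T_{\mathbf 1})|\le Cnmh\quad(e\ne\mathbf 1),\qquad\mathrm{Var}\,T_{\mathbf 1}\ge cnm\ell^{-1/2}.$$
By the Cauchy–Schwarz inequality,
$$\mathrm{Var}\sum H(\mathbf S_t)\ge\frac{|\mathrm{Cov}(\sum H(\mathbf S_t),T_{\mathbf 1})|^2}{\mathrm{Var}\,T_{\mathbf 1}}\ge cLnh^{-d}.$$
So $\sum K_t$ has standard deviation at least $(cL^{1/2}-C)(nh^d)^{1/2}$. This gives (4.6) for large $L$.

Now group the $K_t$ into blocks of length $5dm$. The block sums are 1-dependent. Given all the $\pi$'s and the $\varepsilon$'s up to time $t-d$, the vector $Y_t$ has density at most $(\sup g_k)^d$. Splitting a block into residue classes modulo $d$, we find that its sum has third moment at most $C(mh^d)^3$.

By Lemma 1(d), the distribution function of the standardized $\sum K_t$ differs from the normal one by at most
$$C(mh^d)^2(nh^d)^{-1/2}\le CL^2\ell\,(nh^d)^{-1/2}\to0.$$
We may thus fix $n=n_k$ so that, for the stage-$k$ process and all $|y|\le k$,
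$$\sup_xP\Big(\Big|\sum_{t\le n}K_t-x\Big|\le(k+1)(nh^d)^{1/2}\Big)\le2/k.\tag{4.7}$$

### 4.3 *The limit process*

Use all the coefficients, and let $Z_t=\varepsilon_t+\sum_lW_t^{(l)}$, where $\varepsilon_t$ has density $g=g_0(1+\sum_l\eta_lP_l)$. Then $g_0/2\le g\le3g_0/2$ and $\|\hat g\|_1\le\frac32\|\hat g_0\|_1$.

*Moments.* By (4.1), $E|W_0^{(l)}|^p\le C_pA_l^p\rho_l\nu_l\le C_p\eta_l$. So $Z_0$ is symmetric and lies in $L_p$.

*Mixing.* The sequence $(Z_t)_{t\ge j}$ involves $\pi_u^{(l)}$ with $u\le0$ only if $\nu_l>j$ and $u>-\nu_l$. Replacing these variables by zero gives a sequence independent of $(Z_t)_{t\le0}$. Hence
$$\alpha(j)\le2\sum_{l:\nu_l>j}\rho_l\nu_l\le2j^{-\theta}\sum_{l:\nu_l>j}\eta_l=o(j^{-\theta}).$$

*Convergence.* By the first part of Corollary 1, (1.1) converges in $L_1$ and $\delta$ decays polynomially. If $p\ge2$, then $E(W_0^{(l)})^2\le\eta_l$. Any partial sum within the $k$-th tent then has $L_2$ norm at most
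$$C\Gamma m^{1/2}b+2mb\sum_{l>k}\eta_l^{1/2}\le Ch\ell^{1/2},$$
with $C$ determined before $n_k$ is chosen. We take $n_k$ so large that this is at most $2^{-k}$. Then (1.1) converges in $L_2$.

*Densities.* If $\hat g(u)\ne0$, then $|u|\le1$ or $u$ lies in the range (4.4) of some stage $k$. The factors used to prove (4.4) also occur in the characteristic function of $X_0$, with $g$ in place of $g_k$. That function is therefore at most $|u|^{-k}$ in modulus on the $k$-th range. It decays faster than every power, so all derivatives of $f$ are bounded. Moreover, $X_t-\varepsilon_t$ depends only on the $\pi$'s and on earlier $\varepsilon$'s. Hence any $j$ distinct observations have joint density at most $(\sup g)^j$, and Assumption 4 holds.

*Proof of (3.2).* The sum in (4.7) involves at most $2n_k$ innovations. They can be coupled to agree with the limit innovations outside an event of probability at most $4n_k\sum_{l>k}\eta_l\le2^{1-k}$. Since $K$ is Lipschitz, adding the later coefficients changes the sum by
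$$O\big(n_kh_{n_k}^{-1}\delta(m_{k+1})\big)$$
in $L_1$. This tends to zero because $m_{k+1}\ge\exp(n_k)$. So (4.7) implies (3.2), and Theorems 2 and 3(b) are proved. ∎

## 5. Proofs of the limit theorems

### 5.1 *Basic lemmas*

Write $\mathcal F_t=\sigma(Z_u,u\le t)$. We first record the published results that we use.

LEMMA 1. *(a) (Hall and Heyde (1980), Appendix.) If real variables $U,V$ are measurable with respect to σ-fields with mixing coefficient $\alpha$, then $|\mathrm{Cov}(U,V)|\le8\alpha^{1-2/q}\|U\|_q\|V\|_q$ for $2<q\le\infty$.*

*(b) (Bradley (2005), Section 5.) The joint α-mixing coefficient of independent sequences is at most the sum of their coefficients.*

*(c) (McLeish (1974).) If a martingale difference array satisfies $E\max_iD_{ni}^2\to0$ and $\sum_iD_{ni}^2\to\tau^2$ in probability, with $\tau^2$ constant, then $\sum_iD_{ni}\to N(0,\tau^2)$ in law.*

*(d) (Chen and Shao (2004), Theorem 2.6.) If centred 1-dependent variables $U_i$ have a sum of variance one, its distribution function is within $C\sum E|U_i|^3$ of the standard normal one, with $C$ absolute.*

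LEMMA 2. *Let $F$ be a Lipschitz density on $R$ with finite first moment. Then $\|F-F*\chi_\lambda\|_1\le C\lambda^{-1/2}$, $|\hat F(\xi)|\le C|\xi|^{-1/2}$, and $\hat F$ is integrable.*

PROOF. Put $\Delta_x=F(\cdot+x)-F$. For $|x|\le1$, splitting the integral at $|u|=2|x|^{-1/2}$ gives $\|\Delta_x\|_1\le C|x|^{1/2}$. For $|x|>1$ this bound is trivial. Integrating it against $|\chi_\lambda|$ gives the first claim, and taking $x=\pi/\xi$ gives the second. Also $\|\Delta_x\|_2^2\le C|x|^{3/2}$. Plancherel's theorem with $x=1/\lambda$ and the Cauchy–Schwarz inequality give $\int_{\lambda\le|\xi|\le2\lambda}|\hat F|\le C\lambda^{-1/4}$. ∎

LEMMA 3. *Under Assumption 4, if $H$ is bounded and integrable and $I$ contains at most $m$ integers, then*
$$E\Big(\sum_{t\in I}|H(Y_t)|\Big)^2\le C\big(m\|H\|_\infty\|H\|_1+m^2\|H\|_1^2\big).$$

PROOF. A Lipschitz density is bounded. Use this and the Cauchy–Schwarz inequality at lags below $d$, and Assumption 4(ii) at the other lags. ∎

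### 5.2 *Technical lemmas*

In Lemmas 4–6 the hypotheses of Theorem 1 are in force. Call a sequence of real functions $G=G_n$ *regular* if $\|G\|_\infty\le C$, $\|G\|_1\le Ch^d$, and for each $\lambda>0$ there is a real $G_\lambda$, with $\hat G_\lambda$ supported in $\{|\xi|\le\lambda\}$, such that
$$\|\hat G_\lambda\|_1\le C,\qquad\|G_\lambda\|_1\le Ch^d,\qquad\|G-G_\lambda\|_1\le Ch^d(\lambda h)^{-d/2}.$$
By Assumption 3, $K((y-\cdot)/h)$ is regular, with approximant $(K*\chi_{\lambda h})((y-\cdot)/h)$. Linear combinations of regular sequences are regular. If $G$ is regular, so is $G^2$, with approximant $(G_{\lambda/2})^2$.

Fix $s'\in(1/d,s)$. The next lemma is the key step. Its proof uses the duplicate-variable device of cluster expansions. It is related to Heinrich's (1982) factorization of characteristic functions of 1-dependent sums.

LEMMA 4. *There are $m_0$ and numbers $\gamma_m=o(m^{-2})$, not depending on $n$, with the following property. If $G$ is regular, $m\ge m_0$ and $\lambda=m^{s'}$, then*
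$$E(G_\lambda(Y_0)|\mathcal F_{-m})-EG_\lambda(Y_0)=A_1+A_2,$$
*where $EA_1^2\le C\gamma_m$, $E|A_2|\le Ch^dm^{-s}$ and $EA_2^2\le Ch^{2d}m^{-s}$.*

PROOF. Fix an even $J$ with $(s-s')J\ge6$. Put $l=\lfloor m/(J+1)\rfloor$ and $\gamma_m=\alpha(l)+m^{-3}$. Write $Y_0=V_0+\dots+V_{J+1}$. For $j\le J$, $V_j$ collects the terms in $Z_{-r}$ with $jl\le r<(j+1)l$, and $V_{J+1}$ collects the rest. Let $T=Y_0-V_0$. By Assumption 2,
$$E|T|+E|V_j|\le Cm^{-s}\qquad(j\ge1).$$

Let $\varphi$ and $\psi$ be the characteristic functions of $Y_0$ and $T$. We claim that for bounded $\mathcal F_{-m}$-measurable $U$ and $|\xi|\le\lambda$,
$$\big|\psi(\xi)E(Ue^{i\xi'Y_0})-\varphi(\xi)E(Ue^{i\xi'T})\big|\le C\gamma_m\|U\|_\infty.\tag{5.1}$$
Let a tilde denote the same variable computed from an independent copy of $\{Z_t\}$. Put $e_j=\exp\{i\xi'(V_j+\tilde V_j)\}$ and $w_j=e_j-1$. The difference in (5.1) equals
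$$E\Big[(U-\tilde U)\,e^{i\xi'V_0}\prod_{j=1}^{J+1}e_j\Big].$$
Substitute the identity
$$\prod_{j=1}^{J+1}e_j=\sum_{k=1}^Jw_1\cdots w_{k-1}\prod_{j>k}e_j+w_1\cdots w_J\,e_{J+1}.$$

Block $k$ is absent from the $k$-th term. The two factors $e^{i\xi'V_0}w_1\cdots w_{k-1}$ and $(U-\tilde U)\prod_{j>k}e_j$ are therefore separated by at least $l$ time steps. The second factor has mean zero, because exchanging the copies reverses its sign. By Lemma 1(a) and (b), the $k$-th term contributes at most $C\alpha(l)\|U\|_\infty$.

For the last term, keep the $w_j$ with odd $j$ and apply the same lemma. Since $E|w_j|\le Cm^{s'-s}$,
$$E|w_1\cdots w_J|\le C\{m^{(s'-s)J/2}+\alpha(l)\}\le C\gamma_m.$$
This proves (5.1).

Since $\lambda E|T|\to0$, we have $|\psi|\ge1/2$ on $\{|\xi|\le\lambda\}$ for large $m$. Define the real function
$$Q(x)=(2\pi)^{-d}\int e^{i\xi'x}\hat G_\lambda(\xi)\frac{\varphi(\xi)}{\psi(\xi)}\,d\xi.$$
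Dividing (5.1) by $\psi$ and integrating against $\hat G_\lambda$ gives
$$|E[U\{G_\lambda(Y_0)-Q(T)\}]|\le C\gamma_m\|U\|_\infty.\tag{5.2}$$
Moreover,
$$EQ(x+T)=EG_\lambda(x+Y_0)=\int G_\lambda(z)f(z-x)dz.$$
By Assumption 4(i), this function and its gradient are bounded by $Ch^d$.

If $F$ is bounded with spectrum in $\{|\xi|\le\lambda\}$, Bernstein's inequality $\|\nabla F\|_\infty\le C\lambda\|F\|_\infty$ gives
$$\|F\|_\infty\le\sup_x|EF(x+T)|+C\lambda E|T|\,\|F\|_\infty.$$
For large $m$ the last term is at most $\|F\|_\infty/2$. Applying this to $Q$ and to its partial derivatives shows that $\|Q\|_\infty+\|\nabla Q\|_\infty\le Ch^d$.

Now set
$$A_1=E(G_\lambda(Y_0)-Q(T)|\mathcal F_{-m}),\qquad A_2=E(Q(T)|\mathcal F_{-m})-EQ(T).$$
The variable $A_1$ is bounded by $C$, so (5.2) with $U=A_1$ bounds $EA_1^2$. The bounds for $A_2$ follow from $|Q(T)-Q(0)|\le Ch^d\min(1,|T|)$. ∎

For regular $G$ write $\zeta_t=G(Y_t)-EG(Y_t)$, and put
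$$e(m)^2=m\gamma_mh^{-d}+(m^{s'}h)^{-d/2}+m^{1-s'd}.$$

LEMMA 5. *If $m\ge m_0$ and $I\subset(m,2m]$, then $\sum_{t\in I}E(\zeta_t|\mathcal F_0)=W'+W''$, where both terms are $\mathcal F_0$-measurable and*
$$\|W'\|_2\le C(mh^d)^{1/2}e(m),\qquad\|W''\|_1\le Ch^dm^{1-s},\qquad\|W''\|_2\le Ch^dm^{1-s/2}.$$

PROOF. Split $G=G_\lambda+(G-G_\lambda)$ with $\lambda=m^{s'}$. Apply Lemma 4 at each time $t\in I$ and condition further on $\mathcal F_0$. Let $W''$ be the sum of the terms coming from $A_2$. The terms coming from $A_1$ have a sum with second moment at most $Cm^2\gamma_m$. By Lemma 3, the contribution of $G-G_\lambda$ has second moment at most $Cmh^d\{(\lambda h)^{-d/2}+m\lambda^{-d}\}$. ∎

For fixed $\epsilon>0$, the choice $q_0=\lceil\epsilon h^{-d}\rceil$ satisfies
$$\sum_{j\ge0}e(2^jq_0)+(q_0^sh)^{-1}\to0,\tag{5.3}$$
because $m^2\gamma_m\to0$ and $s>s'>1/d$. Letting $\epsilon\to0$ slowly, we obtain $q_0\to\infty$ satisfying (5.3) and $q_0h^d\to0$. Let $q=2^{j_0}q_0$, where $j_0\to\infty$ so slowly that $qh^d\to0$. Then $q=o(n)$.

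Let $I_i=((i-1)q,iq]\cap[1,n]$, and define
$$B_i=\sum_{t\in I_i}\zeta_t,\qquad D_i=B_i-E(B_i|\mathcal F_{(i-1)q}).$$
The next proof uses a dyadic decomposition in the manner of Peligrad and Utev (2005).

LEMMA 6. *For regular $G$, $\|E(B_i|\mathcal F_{(i-1)q})\|_2^2=o(qh^d)$ uniformly in $i$, and*
$$E\Big|\sum_{t\le n}\zeta_t-\sum_iD_i\Big|=o\big((nh^d)^{1/2}\big).$$
*In particular, $\sum_{t\le n}\zeta_t=O_P((nh^d)^{1/2})$.*

PROOF. Split a block into its first $q_0$ positions and the ranges $(2^jq_0,2^{j+1}q_0]$, $j<j_0$. Lemmas 3 and 5 bound $\|E(B_i|\mathcal F_{(i-1)q})\|_2$ by
$$C\Big\{(q_0h^d)^{1/2}+(qh^d)^{1/2}\sum_je(2^jq_0)+qh^d\Big\}=o\big((qh^d)^{1/2}\big).$$

For $k\ge0$ put $M_k=2^kq$ and
$$t(k)=M_k(\lceil t/M_k\rceil-2),\qquad R_k=\sum_{t\le n}E(\zeta_t|\mathcal F_{t(k)}).$$
Then
$$\sum\zeta_t-\sum D_i-R_0=\sum_i\{E(B_i|\mathcal F_{(i-1)q})-E(B_i|\mathcal F_{(i-2)q})\}.$$
The terms on the right are orthogonal, so their sum has second moment $o(nh^d)$. It remains to bound $R_0$.

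Let $k^*$ be the first $k$ with $M_k\ge n$, and write $R_0=\sum_{k<k^*}(R_k-R_{k+1})+R_{k^*}$. The $i$-th block of length $M_k$ contributes $W_i-E(W_i|\mathcal F_{u_i})$ to $R_k-R_{k+1}$. Here $W_i$ is an $\mathcal F_{(i-2)M_k}$-measurable shift of a sum as in Lemma 5, and $u_i$ equals $(i-3)M_k$ or $(i-4)M_k$.

Terms whose indices differ by at least two are orthogonal. This remains true with $W_i'$ or $W_i''$ in place of $W_i$. There are at most $2n/M_k$ terms. Estimate the $W'$ part in $L_2$, and the $W''$ part in either $L_1$ or $L_2$. This gives
$$\frac{E|R_k-R_{k+1}|}{(nh^d)^{1/2}}\le Ce(M_k)+C\min\big\{(nh^d)^{1/2}M_k^{-s},\ (h^dM_k^{1-s})^{1/2}\big\}.$$
The same bound holds for $R_{k^*}$, which consists of one block.

Sum over $k$. Under Assumption 5(ii), the first entry of the minimum sums to $O((q^sh)^{-1})$. If $s>1$, the second sums to $O(h^{d/2})$. In either case (5.3) gives $E|R_0|=o((nh^d)^{1/2})$. The last claim follows because $ED_i^2\le Cqh^d$, by Lemma 3. ∎

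The final lemma is for Theorem 3(a).

LEMMA 7. *Let $W_t=\sum_{r\ge0}b_rZ_{t-r}$, with i.i.d. centred $Z_t$ of variance $\sigma^2\in(0,\infty)$ and $\sum_{r\ge m}b_r^2=O(m^{-2}\log^2m)$. Put*
$$\Omega(\xi)^2=\sup_n\frac{\mathrm{Var}\sum_{t\le n}e^{i\xi W_t}}{n(1+|\xi|)}.$$
*Then $\Omega(\xi)\le C\log(2+|\xi|)$. Moreover, $\Omega(\xi)\le C$ whenever $|Ee^{i\xi W_0}|\le|\xi|^{-1/5}$.*

PROOF. Let $\phi$ be the characteristic function of $Z_0$. The Cauchy–Schwarz inequality on dyadic ranges gives
$$\sum_{r\ge m}|b_r|\le Cm^{-1/2}\log m\qquad(m\ge2).\tag{5.4}$$
We use the standard $m$-dependent approximation (cf. Liu and Lin (2009)). For fixed $r$, the variables
$$E(e^{i\xi W_t}|Z_{t-r},\dots,Z_t)-E(e^{i\xi W_t}|Z_{t-r+1},\dots,Z_t)$$
are orthogonal in $t$ and have $L_2$ norm at most $\sigma|\xi b_r|$. Summing over all $r$ shows that $\Omega$ is locally bounded. By symmetry we may now assume that $\xi$ is large and positive.

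Take $m=\lceil\xi\log^2\xi\rceil$. By (5.4), the indices $r\ge m$ contribute at most $C(n\xi)^{1/2}$ to the standard deviation. Also $|\prod_{r\ge m}\phi(\xi b_r)|\ge1/2$, since $\xi^2\sum_{r\ge m}b_r^2\to0$. We may therefore set $b_r=0$ outside $[0,m)$. The first claim then follows from $m$-dependence.

For the second claim we now have $|\prod_r\phi(\xi b_r)|\le2\xi^{-1/5}$. It suffices to prove
$$\sum_{j=1}^m|\psi_j|\le C\xi,\qquad\text{where }\psi_j=Ee^{i\xi(W_j-W_0)}=\prod_r\phi(\xi(b_r-b_{r-j})).\tag{5.5}$$
Put $\mu=1-|\phi|^2$. Choose $u_0$ so that $|\phi(u)|\ge e^{-\sigma^2u^2}$ and $\mu(u)\ge\sigma^2u^2/2$ for $|u|\le u_0$. Divide $[0,m)$ into
$$J_1=\{r<\xi\},\qquad J_2=\{r\ge\xi:|\xi b_r|>u_0\},$$
and the remainder $J_3$. For at least one $i$, $|\prod_{r\in J_i}\phi(\xi b_r)|\le\xi^{-1/16}$.

If $i=1$, then $|\psi_j|\le\xi^{-1/16}$ for $j\ge\xi$, and (5.5) follows.

If $i=2$, then
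$$|\psi_j|\le\xi^{-1/16}+\sum_{r\in J_2}\min(2,\sigma\xi|b_{r-j}|).$$
We have $|J_2|\le C\log^2\xi$. By (5.4), $\sum_r\min(2,\sigma\xi|b_r|)\le C\xi^{2/3}\log\xi$. Again (5.5) follows.

If $i=3$, then $\xi^2\sum_{J_3}b_r^2\ge c\log\xi$. Let $m_1=\lceil L\xi\log^{1/2}\xi\rceil$. The indices $r\ge m_1$ contribute at most $CL^{-2}\log\xi$ to this sum. For a large fixed $L$, therefore,
$$\sum_{r<m_1}\mu(\xi b_r)\ge c\log\xi.$$
The function $\mu(u)^{1/2}=2^{-1/2}\|e^{iu(Z_0-Z_1)}-1\|_2$ is subadditive. With $k=\lceil m_1/j\rceil$, this gives
$$c\log\xi\le\sum_r\mu(\xi(b_r-b_{r-kj}))\le k^2\sum_r\mu(\xi(b_r-b_{r-j})).$$
Since $|\phi|^2\le e^{-\mu}$, we obtain $|\psi_j|\le\exp\{-c\min(\log\xi,\ j^2/\xi^2)\}$. Summing over $j$ proves (5.5). ∎

### 5.3 *Proofs of Theorems 1 and 3(a)*

Let $G=\sum_lc_lK((y_l-\cdot)/h)$ and $\tau^2=\sum_lc_l^2f(y_l)\int K^2$. By the Cramér–Wold device, it suffices to show that
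$$(nh^d)^{-1/2}\sum_{t\le n}\{G(Y_t)-EG(Y_t)\}\xrightarrow{\mathcal L}N(0,\tau^2).$$

PROOF OF THEOREM 1. A change of variables gives $EG(Y_0)^2=h^d(\tau^2+o(1))$. Since $G^2$ is regular, Lemma 6 gives
$$(nh^d)^{-1}\sum_{t\le n}G(Y_t)^2\xrightarrow{P}\tau^2.\tag{5.6}$$

For $j\ge d$ we have $E|G(Y_0)G(Y_j)|\le Ch^{2d}$. For $1\le j<d$, truncating $K$ to a ball of radius $R$ bounds this expectation by $C_Rh^{d+j}+Ch^d\int_{|u|>R}K$, so it is $o(h^d)$. Put
$$\Xi_i=\sum_{t\in I_i}G(Y_t),\qquad O_i=\sum_{t,u\in I_i,\ t\ne u}|G(Y_t)G(Y_u)|.$$
Since $qh^d\to0$, we have $\sum_iEO_i=o(nh^d)$. Also
$$\Big|\Xi_i^2-\sum_{t\in I_i}G(Y_t)^2\Big|\le O_i,\qquad\Xi_i^2\le\|G\|_\infty^2+2O_i.$$

By Lemmas 3 and 6, $E\Xi_i^2\le Cqh^d$ and $E(D_i-\Xi_i)^2=o(qh^d)$. Hence $\sum_iE|D_i^2-\Xi_i^2|=o(nh^d)$. Together with (5.6), these bounds show that
$$(nh^d)^{-1}\sum_iD_i^2\xrightarrow{P}\tau^2,\qquad E\max_iD_i^2=o(nh^d).$$
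Lemmas 1(c) and 6 now give (2.1). The last assertion holds because $|Ef_n(y)-f(y)|\le Ch$. ∎

PROOF OF THEOREM 3(a). After a time shift, we may assume $a_0\ne0$. As in Wu and Mielniczuk (2002), we first remove the bounded martingale differences $G(X_t)-E(G(X_t)|\mathcal F_{t-1})$. The density $g$ of $a_0Z_0$ is bounded and uniformly continuous. So the conditional variances equal
$$h\sum_lc_l^2\,g(y_l-X_t+a_0Z_t)\int K^2+o(h),$$
uniformly. By the ergodic theorem, their sum is $nh(\tau^2+o_P(1))$. The sum of the squared differences departs from it by a martingale of variance $O(nh)$. Lemma 1(c) therefore gives the limit $N(0,\tau^2)$ for this part.

It remains to show that $\sum_tE(G(X_t)|\mathcal F_{t-1})$ has variance $o(nh)$. This is trivial if $a_0$ is the only nonzero coefficient. Otherwise let $a_{r_1}$ be the next one. Replacing $\mathcal F_{t-1}$ by $\mathcal F_{t-r_1-1}$ changes each term by $O(h)$. The changes are uncorrelated beyond lag $r_1$, so their sum has variance $O(nh^2)$.

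Put $W_t=\sum_{r>r_1}a_rZ_{t-r}$ and $\Phi(\xi)=\phi(a_0\xi)\phi(a_{r_1}\xi)$. Then
$$E(G(X_t)|\mathcal F_{t-r_1-1})=(2\pi)^{-1}\int\hat G(\xi)\Phi(\xi)e^{i\xi W_t}d\xi.$$
By Minkowski's inequality, the standard deviation of the sum of these terms is at most
$$C(nh)^{1/2}\int|\hat K(h\xi)|\{h(1+|\xi|)\}^{1/2}\,|\Phi(\xi)|\,\Omega(\xi)\,d\xi.\tag{5.7}$$
By Lemma 2, $|\hat K(h\xi)|\{h(1+|\xi|)\}^{1/2}$ is bounded, and it tends to zero pointwise.

Lemma 2 applied to $f$ gives $|\Phi(\xi)Ee^{i\xi W_0}|\le C|\xi|^{-1/2}$. Let $|\xi|$ be large. If $|\Phi(\xi)|\ge|\xi|^{-1/4}$, then $\Omega(\xi)\le C$ by Lemma 7. Otherwise $|\Phi(\xi)|^{1/2}\Omega(\xi)\le C|\xi|^{-1/8}\log|\xi|$. In both cases
$$|\Phi(\xi)|\Omega(\xi)\le C|\Phi(\xi)|^{1/2}\le C\big(|\phi(a_0\xi)|+|\phi(a_{r_1}\xi)|\big),$$
which is integrable. By dominated convergence, (5.7) is $o((nh)^{1/2})$. ∎
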